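\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\iu}{\mathfrak{i}}
\newcommand{\tsS}{\mathsf{S}}
\newcommand{\tsX}{\mathsf{X}}
\newcommand{\tsE}{\mathsf{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\Proj}{\mathbf{\Pi}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
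\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\nst}{n_{\mathrm{st}}}
\newcommand{\nmin}{n_{\mathrm{min}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Low-rank signal estimation:\\ the number of stationary points and local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count stationary points and local minima in the least-squares approximation of a time series of length $N$ by series of rank $r<N/2$, a Hankel structured low-rank approximation problem. For unit weights, every series has finitely many complex stationary points, and a generic series has exactly $\sum_{i=0}^r\binom{N-2r-1+i}{i}3^i$. This count was known for generic weights. For any positive definite weight matrix, the largest number of strict local minima over real data is $(N/r)^re^{O(r)}$. For unit weights, even $r$ and white Gaussian noise as data, the expected number of local minima is $(N/r)^{r/2}e^{O(r)}$, uniformly in $N$ and $r$. We also treat odd $r$ and find the exact asymptotics for fixed $r$. For fixed $r$, adding an arbitrary signal of polynomially bounded norm to the noise raises the upper bound by at most a power of $\log N$.
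\end{abstract}

\tableofcontents

\section{Introduction}
Let $\tsS=(s_0,\ldots,s_{N-1})^\T$ be a real time series and let $1\le r<N/2$. The series has rank $r$ if the Hankel matrix $(s_{i+j})$ with $r+1$ rows and $N-r$ columns has rank $r$. Such series form a set $\calD_r$, whose closure $\overline{\calD_r}$ contains all series of smaller rank. A damped sinusoid contributes two to the rank, and a real exponential contributes one.

Given observations $\tsX=\tsS_0+\bm\epsilon$, the signal $\tsS_0$ is commonly estimated by solving
\begin{equation}\label{eq:wls}
\min_{\tsS\in\overline{\calD_r}}\ (\tsX-\tsS)^\T\bfW(\tsX-\tsS)
\end{equation}
with a symmetric positive definite matrix $\bfW$. The basic case is $\bfW=\bfI$, which gives the maximum likelihood estimate for white Gaussian noise.

Zvonarev and Golyandina \cite{ZG} described the tangent subspace to $\calD_r$ through the square of the recurrence that governs the series. They derived a necessary condition for a local minimum from it and improved the stability of a local solver. To judge what a local solver achieves, and what a global one has to examine, one needs to know how many points satisfy this condition and how many of them are minima. That is the subject of this paper.

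Multiple minima in \eqref{eq:wls} are a familiar phenomenon; see \cite{RR} for frequency estimation and \cite{GZ} for examples in low-rank approximation. Ottaviani, Spaenlehauer and Sturmfels \cite[Section 4]{OSS} found the number of complex stationary points when both the data and the weights are generic. They reported that unit weights give the same number, and checked this by computation for small $N$. We know of no earlier proof for general $N$ and $r$. The distinction matters, since other natural weights give smaller numbers \cite{OSS}. The stationary points for unit weights are the ones sought by the global eigenvalue methods of \cite{DM,LVD}. For the related problem of $\mathcal H_2$ model reduction, a generic count is obtained in \cite{LKD}.

\textbf{The proposed approach and results.}
Put
\begin{equation}\label{eq:Delta}
\Delta(N,r)=\sum_{i=0}^r\binom{N-2r-1+i}{i}3^i\le 3^r\binom{N-r}{r}\le\Big(\frac{3eN}{r}\Big)^r,
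\qquad k=\lfloor r/2\rfloor,\quad l_0=r-2k .
\end{equation}
\begin{enumerate}
\item For $\bfW=\bfI$, \emph{every} series has at most $\Delta(N,r)$ complex stationary points, and a generic series has exactly this many (Theorems~\ref{th:regular} and~\ref{th:count}).
\item For every $\bfW$, the largest possible number of strict local minima lies between $(N/(5r))^r$ and $\Delta(N,r)$ (Theorem~\ref{th:worst}).
\item For $\bfW=\bfI$ and white Gaussian noise as data, the expected numbers of local minima and of real stationary points are both $(N/r)^k(\log N)^{l_0}e^{O(r)}$, for all $N>2r$ (Theorem~\ref{th:noise}). For fixed $r$, the first is asymptotically equal to
\[
\frac{(\kappa N)^k}{k!}\Big(\frac{1+\sqrt5}{\pi}\log N\Big)^{l_0}
\]
with an explicit constant $\kappa\approx0.19$ (Theorem~\ref{th:asymp}).
\item For $\bfW=\bfI$, fixed $r$ and any signal $\tsS_0$ in standard white Gaussian noise, the expected number of real stationary points is $O(N^k\log^{r+1}(N+\|\tsS_0\|))$ (Theorem~\ref{th:signal}).
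\end{enumerate}
All four results start from the tangent subspace of \cite{ZG}. The uniform upper bound in item 3 also uses the rotated Fourier grid of \cite{ZG}, which was introduced there for a numerical purpose.

For even $r$, the average count is thus the square root of the worst-case count, up to $e^{O(r)}$. A square-root law is classical for orthogonally invariant random polynomial systems \cite{SS,EK}, but \eqref{eq:wls} has no such invariance.

\textbf{Comments on terminology.}
Unit weights refer to the entries of the series; the Frobenius norm of the Hankel matrix corresponds to a different $\bfW$. Stationary points and local minima are always points of $\calD_r$. ``Generic'' means outside a proper algebraic subset. In the language of \cite{DHOST}, items 1 and 3 concern the Euclidean distance degree of $\overline{\calD_r}$ and its average version.

\textbf{Structure of the paper.}
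Section~\ref{sec:count} deals with complex stationary points, Section~\ref{sec:worst} with the worst real data, and Section~\ref{sec:noise} with noisy data. Section~\ref{sec:concl} lists what remains open. Two longer proofs are placed in the appendix.

\textbf{Main notation.}
A series is identified with the polynomial $\tsS(z)=\sum_ns_nz^n$. The numbers of real stationary points and of local minima of \eqref{eq:wls} are $\nst$ and $\nmin$. The imaginary unit is $\iu$. Positive constants $c$ and $C$ may change from line to line and are absolute unless stated otherwise. For a symmetric matrix, $\det_+$ equals the determinant if the matrix is positive definite and equals zero otherwise.

\section{Stationary points}\label{sec:count}
\subsection{Generalized linear recurrence relations and stationarity}
For a non-zero $\bfa=(a_0,\ldots,a_r)^\T$, let $g(z)=\sum_ia_iz^i$. Let $\bfQ(\bfa)$ be the $N\times(N-r)$ matrix of multiplication by $g$ on polynomials of degree less than $N-r$, and let $\calQ(\bfa)$ be its column space. The $r$-dimensional space $\calZ(\bfa)=\ker\bfQ^\T(\bfa)$ consists of the series that satisfy the generalized linear recurrence relation GLRR($\bfa$):
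\[
\sum_{i=0}^ra_is_{n+i}=0,\qquad 0\le n<N-r.
\]
The vector $\bfa^2$ of length $2r+1$ holds the coefficients of $g^2$.

A series $\tsS\in\calD_r$ determines its vector $\bfa$ up to a factor. By \cite[Theorems 2.2 and 2.3]{ZG}, $\calD_r$ is a smooth manifold of dimension $2r$, with tangent subspace $\calZ(\bfa^2)$ at $\tsS$. Hence $\tsS\in\calD_r$ is stationary if and only if
\begin{equation}\label{eq:stat}
\tsS\in\calZ(\bfa),\qquad \bfW(\tsX-\tsS)\in\calQ(\bfa^2).
\end{equation}
A \emph{complex stationary point} is a complex series of rank $r$ that satisfies \eqref{eq:stat} with a complex $\bfa$. No complex conjugation is involved.

Call $\bfW$ \emph{regular} if, for every complex $\bfa\ne0$, the conditions $\tsS\in\calZ(\bfa)$ and $\bfW\tsS\in\calQ(\bfa^2)$ imply $\tsS=0$. This is the transversality condition of \cite[Section 5]{DHOST} written for our problem. For real $\bfa$ the implication follows from positive definiteness, so the difficulty lies in complex $\bfa$.

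\subsection{Regularity of unit weights}
\begin{theorem}\label{th:regular}
The matrix $\bfW=\bfI$ is regular for all $N>2r$.
\end{theorem}
\begin{proof}
Suppose that $0\ne\tsS\in\calZ(\bfa)$ and $\tsS(z)=g(z)^2h(z)$ with $\deg h<N-2r$.

If $\bfa$ begins with $\alpha$ zeros and ends with $\beta$ zeros, then the first $\alpha$ and the last $\beta$ entries of $\tsS$ vanish. Delete these entries from both vectors. The shortened series is non-zero, satisfies the shortened GLRR, and is divisible by the square of its polynomial. The new order cannot be zero, and it is less than half the new length. We may therefore assume that $a_0a_r\ne0$.

\emph{Step 1: a symmetry.} Let $g^*(z)=z^rg(1/z)$ and $F=g^*\tsS=g^*g^2h$. The GLRR says that the coefficients of $z^r,\ldots,z^{N-1}$ in $F$ vanish. Thus
\[
F=p+z^Nq,\qquad \deg p,\ \deg q\le r-1.
\]
Put $p^*=z^{r-1}p(1/z)$, $q^*=z^{r-1}q(1/z)$ and $F^*=z^{N+r-1}F(1/z)=q^*+z^Np^*$. The polynomial $gg^*$ has degree $2r$ and divides both $F$ and $F^*$. It therefore divides
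\[
p^*F-qF^*=pp^*-qq^*,
\]
which has degree at most $2r-2$. Hence $pp^*=qq^*$. In particular, both $p$ and $q$ are non-zero.

Write $p=dp_1$ and $q=dq_1$ with coprime $p_1,q_1$, and consider $R=-z^Nq_1/p_1$. We have shown that $R(z)R(1/z)=1$. Also, $R$ is not constant, because $R(0)=0$.

\emph{Step 2: counting multiplicities.} For $\lambda\ne0$, let $m(\lambda)$, $e(\lambda)$ and $\nu(\lambda)$ be the multiplicities of $\lambda$ as a root of $g$, $d$ and $p_1+z^Nq_1$ respectively. By coprimality, $\nu(\lambda)$ is the multiplicity of $\lambda$ as a solution of $R=1$. Step 1 and the factorization of $F$ give
\[
\nu(\lambda)=\nu(1/\lambda),\qquad \nu(\lambda)+e(\lambda)\ge2m(\lambda)+m(1/\lambda).
\]
We claim that
\begin{equation}\label{eq:mult}
(\nu(\lambda)-1)_++e(\lambda)+e(1/\lambda)\ge m(\lambda)+m(1/\lambda).
\end{equation}
For $m(\lambda)\ge1$ this follows from the previous inequality. Both sides are invariant under $\lambda\mapsto1/\lambda$, so it also holds for $m(1/\lambda)\ge1$. In the remaining case the right side is zero.

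Finally, $R'=-z^{N-1}V/p_1^2$ with $V=Np_1q_1+z(p_1q_1'-p_1'q_1)$. The polynomial $V$ is non-zero, has degree at most $2(r-1-\deg d)$, and vanishes at $\lambda$ to order at least $(\nu(\lambda)-1)_+$. Summing \eqref{eq:mult} over $\lambda\ne0$ gives
\[
2(r-1-\deg d)+2\deg d\ge2r,
\]
a contradiction.
\end{proof}

\subsection{The exact count}
\begin{theorem}\label{th:count}
Let $\bfW$ be regular, for example $\bfW=\bfI$. Then every $\tsX\in\C^N$ has at most $\Delta(N,r)$ complex stationary points, and a generic $\tsX$ has exactly $\Delta(N,r)$.
\end{theorem}
\begin{proof}
The generic count is a Chern class computation, which recovers the number in \cite{OSS}. We use the standard facts of \cite[Chapter 5]{EH}.

The triples $([\bfa],\tsS,\tsE)$ with $\tsS\in\calZ(\bfa)$ and $\bfW\tsE\in\calQ(\bfa^2)$ form a vector bundle $\mathcal N$ of rank $N-r$ over the complex projective space $\mathbb P^r$. By regularity, the map $(\tsS,\tsE)\mapsto\tsS+\tsE$ makes $\mathcal N$ a subbundle of the trivial bundle with fiber $\C^N$. Let $\mathcal E$ be the quotient, which has rank $r$. Since $\bfQ(\bfa)$ is linear in $\bfa$ and $\bfQ(\bfa^2)$ is quadratic, there is an exact sequence
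\[
0\to\mathcal O(-2)^{N-2r}\xrightarrow{\ \bfQ^\T(\bfa)\bfW^{-1}\bfQ(\bfa^2)\ }\mathcal O(1)^{N-r}\to\mathcal E\to0.
\]
With $t$ the hyperplane class, the total Chern class of $\mathcal E(-1)$ is $(1-3t)^{-(N-2r)}$. Hence
\[
c_r(\mathcal E)=\sum_{i=0}^rc_i(\mathcal E(-1))\,t^{r-i}=\Delta(N,r)\,t^r.
\]

Each $\tsX$ defines a section of $\mathcal E$. It vanishes at $[\bfa]$ exactly when \eqref{eq:stat} has a solution $\tsS$, which is then unique. These sections generate $\mathcal E$, so a generic one has exactly $\Delta(N,r)$ zeros. The triples in which $\tsS$ has rank less than $r$ form a proper closed subset of the irreducible $N$-dimensional variety $\mathcal N$. A generic $\tsX$ is therefore not a sum $\tsS+\tsE$ from this subset. Since a series of rank $r$ determines $[\bfa]$, the zeros then correspond bijectively to the stationary points.

Now let $\tsX$ be arbitrary. On the zero set of its section, the solution $\tsS$ is a regular function of $[\bfa]$. The zero set is projective, so $\tsS$ is constant on each irreducible component. If this constant has rank $r$, it determines $[\bfa]$, and the component is a point. Thus every stationary point gives an isolated zero. An isolated zero of $r$ holomorphic equations in $r$ unknowns survives small perturbations. Moving $\tsX$ to a nearby generic series proves the bound.
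\end{proof}

\begin{remark}
For unit weights, it follows that all local minima are strict, whatever the data. This fails for some other weights. For $N=3$, $r=1$, $\bfW=\operatorname{diag}(1,2,1)$ and $\tsX=(1,0,1)^\T$, every series $(\cos^2t,\cos t\sin t,\sin^2t)^\T$ is a global minimum.
\end{remark}

\begin{remark}\label{rem:generic}
The non-regular matrices form an algebraic set: it is the projection of a closed set of triples $(\bfW,[\bfa],[\tsS])$ along a projective variety. By Theorem~\ref{th:regular}, this set does not contain $\bfI$. So regular matrices are dense among the positive definite ones. For the same reason, Theorem~\ref{th:count} applies to the inverse covariance matrix of stationary autoregressive noise with generic coefficients.
\end{remark}

\section{Local minima in the worst case}\label{sec:worst}
From now on all series are real.

\begin{theorem}\label{th:worst}
Let $\bfW$ be positive definite. No series has more than $\Delta(N,r)$ strict local minima. If $N\ge3r$, then all series in some non-empty open set have at least $\lfloor(N-r)/(2r)\rfloor^r$ of them. Consequently, for all $N>2r$ the largest number of strict local minima lies between $(N/(5r))^r$ and $(3eN/r)^r$.
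\end{theorem}
\begin{proof}
Given finitely many strict local minima, choose disjoint compact neighborhoods on whose boundaries the objective exceeds the respective minimum. For a nearby regular weight matrix (Remark~\ref{rem:generic}), each neighborhood still contains a stationary point. Theorem~\ref{th:count} gives the upper bound.

Let $m=\lfloor(N-r)/(2r)\rfloor\ge1$. Take a real polynomial $u$ of degree $mr$ with $m$ simple roots in each interval $(i-1,i)$, $1\le i\le r$. The polynomial
\[
y(z)=z^{r-1}-u(z)^2\prod_{j=1}^{r-1}(z-j)
\]
has degree at most $N-1$. For $t_i\in(i-1,i)$, its divided difference is
\[
\varphi(t)=y[t_1,\ldots,t_r]=1-\sum_{i=1}^ru(t_i)^2\,\frac{\prod_{j=1}^{r-1}(t_i-j)}{\prod_{j\ne i}(t_i-t_j)}.
\]
In the $i$-th fraction, the numerator and the denominator both have the sign $(-1)^{r-i}$. So $\varphi$ has a non-degenerate maximum, equal to $1$, at each of the $m^r$ points whose coordinates are roots of $u$.

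For $\eta>0$, define $\tsX$ by $(\bfW\tsX)(z)=\eta^{r-1}y(z/\eta)$. Let $g$ have the roots $\lambda_i=\eta t_i$ and let $\bfv(z)=(1,z,\ldots,z^{N-1})^\T$. The divided differences $\bfv[\lambda_1,\ldots,\lambda_j]$, $1\le j\le r$, are the columns of a basis matrix $\bfB$ of $\calZ(\bfa)$. The unique best approximation in $\calZ(\bfa)$ is
\[
\tsS=\bfB(\bfB^\T\bfW\bfB)^{-1}\mathbf b,\qquad \mathbf b=\bfB^\T\bfW\tsX=\big(\eta^{r-j}y[t_1,\ldots,t_j]\big)_{j=1}^r.
\]
The objective at $\tsS$ equals $\tsX^\T\bfW\tsX-f(t,\eta)$, where $f=\mathbf b^\T(\bfB^\T\bfW\bfB)^{-1}\mathbf b$.

At $\eta=0$, the matrix $\bfB$ consists of the first $r$ columns of $\bfI$. Hence $f$ extends smoothly to $\eta=0$, and $f(t,0)$ is a positive constant times $\varphi(t)^2$. The $m^r$ non-degenerate maxima therefore persist for small $\eta>0$.

At these maxima, the coordinates of $\tsS$ in the basis $\bfB$ are bounded as $\eta\to0$, and the last one has a non-zero limit. So the coefficient of each $\bfv(\lambda_i)$ in $\tsS$ has exact order $\eta^{1-r}$, and $\tsS\in\calD_r$. Simple roots are local coordinates for $[\bfa]$, and $[\bfa]$ depends continuously on a series in $\calD_r$. We have thus found $m^r$ strict local minima. By non-degeneracy they survive small changes of $\tsX$.

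Finally, $m\ge N/(5r)$ for $N\ge3r$. For $N<3r$, any $\tsX\in\calD_r$ supplies the one minimum required.
\end{proof}

\section{Local minima for noisy series}\label{sec:noise}
Throughout this section, $\bfW=\bfI$ and $\tsX=\tsS_0+\bm\epsilon$, where $\tsS_0$ is deterministic and $\bm\epsilon$ is a standard Gaussian vector. Other noise levels reduce to this one by scaling. Recall that $r=2k+l_0$ with $l_0\in\{0,1\}$.

\begin{theorem}\label{th:noise}
Let $\tsS_0=0$. There are absolute constants $c,C>0$ such that for all $N>2r$
\[
c^r(N/r)^k(\log N)^{l_0}\le\E\nmin\le\E\nst\le C^r(N/r)^k(\log N)^{l_0}.
\]
\end{theorem}

\begin{theorem}\label{th:asymp}
Let $\tsS_0=0$ and let $r$ be fixed. As $N\to\infty$,
\begin{equation}\label{eq:asymp}
\E\nmin=(1+o(1))\,\frac{(\kappa N)^k}{k!}\Big(\frac{1+\sqrt5}{\pi}\log N\Big)^{l_0},
\end{equation}
where
\[
\kappa=\frac14\int_{-\infty}^\infty\frac{v(x)^2\,dx}{3v(x)+(\log v)''(x)},\qquad v(x)=\frac1{x^2}-\frac1{\sinh^2x}.
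\]
\end{theorem}

\begin{theorem}\label{th:signal}
Let $r$ be fixed.
\begin{enumerate}
\item For every $\tsS_0\in\R^N$, $\ \E\nst\le C_rN^k(\log N)^{l_0}\log^r(N+\|\tsS_0\|)$.
\item Let $\tsS_0$ have the real entries $\sum_i\gamma_i\nu_i^n$, where the sum is finite, $\gamma_i$ and $\nu_i$ do not depend on $N$, $|\nu_i|\le1$ and $\nu_i\ne\pm1$. Then \eqref{eq:asymp} holds with ``$\ge$'' in place of ``$=$''.
\end{enumerate}
\end{theorem}

We first bound the density of all stationary points, including those with colliding roots. Then we compute the density of local minima with separated roots. Theorems~\ref{th:noise} and~\ref{th:asymp} follow in Section~\ref{sec:proofs}, and Theorem~\ref{th:signal} is proved in Section~\ref{sec:signal}.

\subsection{Parameterization by roots and the Rice formula}\label{sec:rice}
Let $\bfP_1$ and $\bfP_2$ be the orthogonal projections onto $\calZ(\bfa)$ and $\calZ(\bfa^2)$. Then $\Proj=\bfP_2-\bfP_1$ is an orthogonal projection of rank $r$, and \eqref{eq:stat} reads
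\[
\tsS=\bfP_1\tsX,\qquad\Proj\tsX=0.
\]

Up to a constant, $g$ is a product of $l$ linear and $p$ quadratic factors, $l+2p=r$, of the forms
\[
z-\mu\ \text{ or }\ 1-\mu z\quad(-1\le\mu\le1),\qquad
(z-\mu)(z-\bar\mu)\ \text{ or }\ (1-\mu z)(1-\bar\mu z)\quad(\mu\in\C,\ |\mu|\le1).
\]
Fix $p$, $l$ and the form of each factor. The real parameters, together with the real and imaginary parts of the complex ones, form a vector $\theta\in\R^r$.

We use the Rice formula \cite[Theorems 6.2 and 6.4, Proposition 6.5]{AW}. It applies to a smooth Gaussian field $Y$ from an open subset of $\R^d$ to $\R^d$ whose values have non-degenerate distributions. Almost surely all zeros of $Y$ are non-degenerate. Their expected number in a Borel set is the integral over that set of the density of $Y$ at zero times $\E(|\det Y'|\mid Y=0)$. If $Y$ is a gradient, replacing $|\det|$ by $\det_+$ counts the local minima.

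Let $\bfB(\theta)$ be a smooth $r\times N$ matrix of full rank, and let $\Proj_\bfB$ be the orthogonal projection onto its row space. For the field $\bfB\tsX$, the Rice density is
\begin{equation}\label{eq:rice}
\rho_\bfB=\frac{\exp(-\|\Proj_\bfB\tsS_0\|^2/2)}{(2\pi)^{r/2}\det(\bfB\bfB^\T)^{1/2}}\;
\E\Big|\det\big[(\partial_i\bfB)(\bfI-\Proj_\bfB)\tsX\big]_{i=1}^r\Big|.
\end{equation}
It does not change when $\bfB$ is multiplied on the left by a smooth invertible matrix. We write $\rho(\theta)$ for its value when $\Proj_\bfB=\Proj$ near $\theta$. Thus $\rho$ is the density of the solutions of $\Proj\tsX=0$.

\subsection{A bound obtained from the rotated Fourier grid}
Put $\delta(\mu)=1-|\mu|+1/N$.

\begin{lemma}\label{lem:upper}
If $\tsS_0=0$, then
\[
\rho(\theta)\le C^r\,l^{l/2}\prod_{\mathrm{linear}}\delta(\mu)^{-1}\prod_{\mathrm{quadratic}}N^{1/2}\delta(\mu)^{-3/2}.
\]
\end{lemma}
\begin{proof}
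\emph{Step 1: derivatives of the projections.} Take a grid $x_j=\exp(\iu(2\pi j/N+\alpha))$, $0\le j<N$, that contains no root of $g$. The matrix $\mathbf U=N^{-1/2}(x_j^{n+1})_{n,j}$ is unitary. As in \cite[Section 4]{ZG}, for $m=1,2$ the complexification of $\calZ(\bfa^m)$ is
\[
\big\{\mathbf U\big(h(x_j)/g(x_j)^m\big)_j:\ h\text{ is a polynomial},\ \deg h<mr\big\}.
\]
Indeed, these series satisfy the GLRR because $\sum_jx_j^n=0$ for $0<n<N$, and the dimensions agree.

For a direction $\xi\in\R^r$, put $\phi_\xi=\partial_\xi g/g$ and $\bm\Phi_\xi=\mathbf U\operatorname{diag}(\phi_\xi(x_j))\mathbf U^*$. Differentiating the above representation gives $(\partial_\xi\bfP_m)\bfP_m=-m(\bfI-\bfP_m)\bm\Phi_\xi\bfP_m$. Since $\bfI-\Proj=\bfP_1+(\bfI-\bfP_2)$, this identity and its adjoint yield
\begin{equation}\label{eq:T}
\bfT_\xi:=\Proj(\partial_\xi\Proj)(\bfI-\Proj)=\Proj\bm\Phi_\xi\bfP_1-2\Proj\bm\Phi_\xi^*(\bfI-\bfP_2).
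\end{equation}
When one coordinate of $\theta$ varies, $\bfP_m$ is a constant projection, given by the other factors, plus a projection of rank at most $2m$. So each $\partial_i\Proj$ has rank at most $12$, and the common kernel of all $\bfT_\xi$ has codimension at most $12r$.

Suppose that directions $\xi_1,\ldots,\xi_r$ satisfy
\begin{equation}\label{eq:overlap}
\sum_{i=1}^r|\phi_{\xi_i}(x)|^2\le C\quad\text{at every grid point }x.
\end{equation}
By \eqref{eq:T}, the quadratic form $\sum_i\|\bfT_{\xi_i}\tsX\|^2$ is at most $8C\|\tsX\|^2$. Its rank is at most $12r$, so it is dominated by $8C$ times a $\chi^2_{12r}$ variable. Take $\bfB$ with orthonormal rows in \eqref{eq:rice}; then $(\partial_\xi\bfB)(\bfI-\Proj)=\bfB\bfT_\xi$. Hadamard's inequality and the inequality of arithmetic and geometric means give
\begin{equation}\label{eq:hadamard}
|\det[\xi_1,\ldots,\xi_r]|\,\rho(\theta)\le\E\prod_i\|\bfT_{\xi_i}\tsX\|\le\E\big(8C\chi^2_{12r}/r\big)^{r/2}\le (112\,C)^{r/2}.
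\end{equation}
It remains to find directions that satisfy \eqref{eq:overlap} and have a large determinant.

\emph{Step 2: the rotation.} Let $d(\mu)$ be the distance from $\{\mu,\bar\mu\}$ to the grid, and let $q(\mu)=\min(1,d(\mu)/\delta(\mu))$. If $1-|\mu|\ge1/N$, then $q\ge1/2$. Otherwise $\delta\le2/N$, and for a uniformly distributed $\alpha$ the event $q<t$ has probability at most $Ct$. So the mean of $\log(1/q)$ over $\alpha$ is bounded. We fix $\alpha$ for which the product of $q(\mu)$ over all factors is at least $C^{-r}$. If $y$ is a grid point or the conjugate of one, then
\begin{equation}\label{eq:q}
\frac{q(\mu)}{|y-\mu|}\le\frac2{|y-\mu|+\delta(\mu)}.
\end{equation}

\emph{Step 3: the directions.} For each linear factor, move its parameter with speed $l^{-1/2}q(\mu)\delta(\mu)$. Together these directions contribute at most $1$ to \eqref{eq:overlap}.

For the quadratic factors, put $\delta_\nu=2^\nu/N$, $\nu\ge0$. Cut the part $\delta_\nu\le\delta(\mu)<2\delta_\nu$ of the unit disk into $\lceil1/\delta_\nu\rceil$ equal sectors, called cells of level $\nu$. Each has diameter $O(\delta_\nu)$, and for $|y|=1$
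\begin{equation}\label{eq:cells}
\sum_{\mathcal C\text{ of level }\nu}\frac{\delta_\nu^2}{(\operatorname{dist}(y,\mathcal C)+\delta_\nu)^2}\le C.
\end{equation}
Consider the factors of one form whose parameters lie in one cell $\mathcal C$. Number these parameters $\mu_1,\ldots,\mu_n$ along a Hilbert curve that fills a square around $\mathcal C$. The curve is H\"older continuous with exponent $1/2$, so $\sum_i|\mu_i-\mu_{i-1}|^2\le C\delta_\nu^2$.

For each $w\in\{1,\iu\}$ we take $n$ directions. The first moves $\mu_1$ with velocity $2^{-\nu/4}\delta_\nu q(\mu_1)w$. For $i\ge2$, the $i$-th moves $\mu_i$ with velocity $2^{-\nu/4}\delta_\nu q(\mu_i)q(\mu_{i-1})w$ and moves $\mu_{i-1}$ with the opposite velocity. The values $|\phi_\xi(x)|$ for these directions are at most
\[
2^{-\nu/4}\delta_\nu\sum_{y=x,\bar x}\frac{q(\mu_1)}{|y-\mu_1|}
\qquad\text{and}\qquad
2^{-\nu/4}\delta_\nu\sum_{y=x,\bar x}\frac{q(\mu_i)q(\mu_{i-1})|\mu_i-\mu_{i-1}|}{|y-\mu_i||y-\mu_{i-1}|}
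\]
respectively. By \eqref{eq:q}, the sum of their squares is at most
\[
C2^{-\nu/2}\sum_{y=x,\bar x}\frac{\delta_\nu^2}{(\operatorname{dist}(y,\mathcal C)+\delta_\nu)^2},
\]
regardless of $n$. Summing by \eqref{eq:cells}, and then over $\nu$, proves \eqref{eq:overlap}.

The matrix of the directions is triangular, and each $q(\mu)$ enters its determinant at most four times. The modulus of the determinant is therefore at least
\[
C^{-r}l^{-l/2}\prod_{\mathrm{linear}}\delta(\mu)\prod_{\mathrm{quadratic}}\delta(\mu)^2(N\delta(\mu))^{-1/2}.
\]
Substitution into \eqref{eq:hadamard} completes the proof.
\end{proof}

\subsection{Local minima with separated roots}\label{sec:separated}
Let $g$ have $k$ conjugate pairs of roots $\lambda_j,\bar\lambda_j$, where $\lambda_j=e^{\tau_j+\iu\omega_j}$ and $0<\omega_1<\dots<\omega_k<\pi$. For odd $r$, let it also have a real root $\lambda_0=\pm e^{\tau_0}$. For even $r$, all terms with $j=0$ are omitted below.

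Let $\psi_{j,0},\psi_{j,1},\psi_{j,2}$ be the first orthonormal polynomials for the weight $e^{2\tau_jn}$ on $\{0,\ldots,N-1\}$, with positive leading coefficients. Let $b_{j,m}$ be the coefficient of $\psi_{j,m}$ in the expansion of $n\psi_{j,m-1}(n)$. Put
\[
\beta_j=b_{j,2}/b_{j,1},\qquad\bfu_{j,m}=\big(\psi_{j,m}(n)\lambda_j^n\big)_{n=0}^{N-1}.
\]
The $3r$ real vectors $\bfu_{0,m}$, $\sqrt2\re\bfu_{j,m}$, $-\sqrt2\im\bfu_{j,m}$ ($j\ge1$, $m\le2$) will be called the \emph{frame}. Those with $m\le1$ span $\calZ(\bfa^2)$. Let $\bfG$ be their Gram matrix, and let $\widehat\bfG$ be the Gram matrix of the whole frame.

\begin{lemma}\label{lem:gram}
Let $|\tau_j|\le K/N$ for $j\ge1$, and let the $2k$ numbers $\pm\omega_j$ be at distances at least $h\ge1/N$ from each other modulo $2\pi$. Then
\[
\|\widehat\bfG-\bfI\|\le C_K\bigg(\frac1{Nh}+\Big(\frac1N\sum_{j=1}^k\frac1{\sin^2\omega_j}\Big)^{1/2}\bigg).
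\]
\end{lemma}
The proof is given in Section~\ref{sec:gram}.

Put $\sigma_0=1$ and $\sigma_j=\sqrt2$ for $j\ge1$. The series of rank $r$ with the given roots are $\tsS=\sum_j\sigma_j\re(A_j\bfu_{j,0})$ with non-zero amplitudes $A_0\in\R$ and $A_j\in\C$, $j\ge1$. On the set of roots we use the measure
\[
d\mathfrak m=b_{0,1}\,d\tau_0\prod_{j=1}^kb_{j,1}^2\,d\tau_j\,d\omega_j.
\]

\begin{lemma}\label{lem:density}
The expected number of local minima has the following density with respect to $\mathfrak m$:
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1{(2\pi)^r\sqrt{\det\bfG}}\int e^{-\|\tsS-\bfP_2\tsS_0\|^2/2}\;\E\det\nolimits_+(\mathbf D\bfG\mathbf D-\mathbf Z)\,dA.
\end{equation}
Here the matrices act on variables $(A_j',t_j)$, which are real for $j=0$ and complex otherwise. The matrix $\mathbf D$ fixes $A_j'$ and multiplies $t_j$ by $|A_j|^{1/2}$. The matrix $\mathbf Z$ represents the quadratic form $\sum_j\beta_j\re(\zeta_jt_j^2)$, where
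\[
\zeta_j=\sigma_j\frac{|A_j|}{A_j}\,\bfu_{j,2}^\T(\bfI-\bfP_2)\tsX.
\]
Suppose that $r$ is fixed and the $\beta_j$ are bounded. As $\|\widehat\bfG-\bfI\|$ and the inner products of $\tsS_0$ with the frame tend to zero, we have, uniformly,
\begin{equation}\label{eq:product}
\Lambda=\bigg(\frac{1+\sqrt{1+\beta_0^2}}{2\pi}\bigg)^{l_0}\prod_{j=1}^k\frac1{\pi(1+\beta_j^2)}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Apply the Rice formula to the gradient of $\frac12\|\tsX-\tsS\|^2$, in local coordinates on $\calD_r$ with Jacobian matrix $\bfJ$. The gradient vanishes when $\bfP_2\tsX=\tsS$. The residual is then $\tsE=(\bfI-\bfP_2)\tsX$, which is independent of $\bfP_2\tsX$. So the density of local minima is
\begin{equation}\label{eq:ricemin}
\frac{e^{-\|\tsS-\bfP_2\tsS_0\|^2/2}}{(2\pi)^r\det(\bfJ^\T\bfJ)^{1/2}}\;\E\det\nolimits_+\big(\bfJ^\T\bfJ-\tsE^\T\partial^2\tsS\big).
\end{equation}

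Near a given point, write the $j$-th term of $\tsS$ as
\[
\sigma_j\re\big[(A_j+A_j')\,e^{(n-\bar n_j)w_j/b_{j,1}}\,\bfu_{j,0}(n)\big],
\]
where $\bar n_j$ is the mean of $n$ under the weight $e^{2\tau_jn}$. At the given point, $dA'\,dw=dA\,d\mathfrak m$. The derivative of the bracket in $w_j$ is $A_j\bfu_{j,1}$. Its second derivative in $w_j$ is $A_j\beta_j\bfu_{j,2}$ plus a combination of $\bfu_{j,0}$ and $\bfu_{j,1}$. This combination and all other second derivatives are orthogonal to $\tsE$.

In the variables $t_j=A_j|A_j|^{-1/2}w_j$, the Hessian therefore becomes $\mathbf D\bfG\mathbf D-\mathbf Z$. The substitution extracts the factor $|A_0|\prod_{j\ge1}|A_j|^2$ from its determinant. The quantity $\det(\bfJ^\T\bfJ)^{1/2}$ is the same factor times $\sqrt{\det\bfG}$. Thus \eqref{eq:ricemin} gives \eqref{eq:Lambda}.

The function $\det_+$ is continuous and has polynomial growth. By dominated convergence, \eqref{eq:Lambda} is a continuous function of $\widehat\bfG$ near $\bfI$, of the $\beta_j$, and of the inner products of $\tsS_0$ with the frame. If $\widehat\bfG=\bfI$ and these inner products vanish, the integral factorizes over $j$. In each factor, $A$ and $\zeta$ can be regarded as independent standard Gaussian vectors in $\R^2$ or $\R$.

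For a pair of roots, the $t$-block has the eigenvalues $|A|\pm\beta|\zeta|$. Since $|A|^2$ and $|\zeta|^2$ are exponential with mean $2$, the factor is
\[
\frac1{2\pi}\E\big(|A|^2-\beta^2|\zeta|^2\big)_+=\frac1{\pi(1+\beta^2)}.
\]
(This one-variable computation is the one for random holomorphic sections in \cite{DSZ}.) For the real root, the identity $x_+=(x+|x|)/2$ and the symmetry of $\zeta$ give the factor
\[
\frac{\E(|A|-\beta\zeta)_+}{\sqrt{2\pi}}=\frac{\E|A|+\E|A-\beta\zeta|}{2\sqrt{2\pi}}=\frac{1+\sqrt{1+\beta^2}}{2\pi}.\qedhere
\]
\end{proof}

We need the recurrence coefficients in two limits. First let $\tau_j=x/N$ with $|x|\le K$. As $N\to\infty$, the moments of $n/N$ converge to those of the normalized weight $e^{2xt}$ on $[0,1]$. Let $H_m(x)$ be the Hankel determinant of order $m$ formed from the moments of $e^{2xt}$, so that $H_0=1$ and $H_1=e^x\sinh x/x$. The squared recurrence coefficients are $B_m=H_{m+1}H_{m-1}/H_m^2$. The Desnanot--Jacobi identity gives $B_m=\frac14(\log H_m)''$. Hence $B_1=v/4$ and $\frac14(\log B_1)''=B_2-2B_1$. Uniformly in $|x|\le K$, we obtain
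\begin{equation}\label{eq:pairlimit}
b_{j,1}^2/N^2\to v(x)/4,\qquad1+\beta_j^2\to3+(\log v)''(x)/v(x).
\end{equation}

Next let $K/N\le|\tau_0|\le1/K$. Reverse time if necessary, so that $\tau_0<0$. As $K\to\infty$, the moments of $2|\tau_0|n$ converge uniformly to those of the standard exponential law. Its first two recurrence coefficients, those of the Laguerre polynomials, are $1$ and $2$. Hence, uniformly in $N$ and $\tau_0$,
\begin{equation}\label{eq:reallimit}
2|\tau_0|\,b_{0,1}\to1,\qquad\beta_0\to2,\qquad\|\bfu_{0,m}\|_\infty=O(|\tau_0|^{1/2}).
\end{equation}
There are two signs of $\lambda_0$ and two signs of $\tau_0$. So the integral of $b_{0,1}\,d\tau_0$ over this range is $(2+o(1))\log(N/K^2)$ as $K\to\infty$.

\subsection{Proofs of Theorems~\ref{th:noise} and~\ref{th:asymp}}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{th:noise}]
\emph{Upper bound.} The integral of $\delta^{-1}$ over $[-1,1]$ is $O(\log N)$, and that of $N^{1/2}\delta^{-3/2}$ over the unit disk is $O(N)$. There are at most $2^r$ choices of forms. The vectors $\theta$ with two equal factors form a null set, and any other polynomial is counted at least $p!\,l!$ times. By Lemma~\ref{lem:upper}, the polynomials with given $p$ and $l$ contribute at most
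\begin{equation}\label{eq:type}
C^r\,\frac{N^p}{p!}\,\frac{(\log N)^l}{\sqrt{l!}}
\end{equation}
to $\E\nst$. Write $p=k-i$ and $l=l_0+2i$. Since $N^p/p!\le e^r(N/r)^p$ and $\sqrt{l!}\ge i!$, the sum over $i$ is at most
\[
C^r(N/r)^k(\log N)^{l_0}\exp\big(r\log^2N/N\big).
\]
The last factor is at most $e^r$.

\emph{Lower bound.} Fix a large absolute constant $K$ in \eqref{eq:reallimit}, and then a sufficiently large absolute constant $C_1\ge K^4$. If $N/r\le C_1$, the claimed bound is at most $1$ for small $c$. It then holds because the global minimum belongs to $\calD_r$ whenever $\tsX\notin\overline{\calD_r}\setminus\calD_r$ \cite[Lemma 3.1]{ZG}.

Let $N/r>C_1$. If $k\ge1$, divide $[\pi/3,2\pi/3]$ into $2k$ equal intervals. Let $\omega_j$ range over the $(2j)$-th one, with $|\tau_j|\le1/N$. Let $K/N\le|\tau_0|\le1/K$. By \eqref{eq:pairlimit} and \eqref{eq:reallimit}, this set of roots has $\mathfrak m$-measure at least $c^r(N/r)^k(\log N)^{l_0}$, and the $\beta_j$ are bounded on it. By Lemma~\ref{lem:gram}, $\|\bfG-\bfI\|\le1/2$.

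Restrict the integral \eqref{eq:Lambda} to $1\le|A_j|\le2$. Then $\|\tsS\|^2\le6r$ and $\mathbf D\bfG\mathbf D\succeq\bfI/2$. If all $r$ real components of the numbers $\beta_j\zeta_j$ are at most $1/8$ in modulus, then $\|\mathbf Z\|\le1/4$ and $\det_+(\mathbf D\bfG\mathbf D-\mathbf Z)\ge4^{-2r}$. These components are jointly Gaussian, centered, and have bounded variances. By \v Sid\'ak's inequality \cite{Sidak}, the probability of this event is at least the product of the $r$ individual probabilities, hence at least $c^r$. Therefore $\Lambda\ge c^r$ on our set of roots, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:asymp}]
Let $\mathcal R_K$ be the set of roots as in Section~\ref{sec:separated} for which $|\tau_j|\le K/N$ for $j\ge1$, $K/N\le|\tau_0|\le1/K$, and the numbers $0,\omega_1,\ldots,\omega_k,\pi$ are at least $1/K$ apart. Put $M=N^k(\log N)^{l_0}$.

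We first bound the expected number of stationary points outside $\mathcal R_K$. By \eqref{eq:type}, polynomials with fewer than $k$ non-real pairs contribute $o(M)$. For the others, integrate the bound of Lemma~\ref{lem:upper}. A pair with $|\tau_j|>K/N$ has $\delta\ge K/(2N)$ for $N\ge K$, so such pairs contribute $O(K^{-1/2}M)$. Close frequencies contribute $O(K^{-1}M)$. The excluded values of the real root contribute $O(N^k\log K)$, which is $o(M)$ for odd $r$. The constants here depend only on $r$.

On $\mathcal R_K$, Lemma~\ref{lem:gram} shows that $\widehat\bfG\to\bfI$ uniformly as $N\to\infty$. Since $\mathfrak m(\mathcal R_K)=O(M)$, we may integrate \eqref{eq:product}. By \eqref{eq:pairlimit}, a pair with $\omega_j$ ranging over all of $(0,\pi)$ gives
\[
\frac N4\int_{-K}^K\frac{v^2\,dx}{3v+(\log v)''}+o(N).
\]
The integrand lies between $0$ and $v$, so the integral converges as $K\to\infty$. The ordering and separation of the frequencies give the factor $(1-O(1/K))/k!$. By \eqref{eq:reallimit}, the real root gives $\frac{1+\sqrt5}{2\pi}\cdot2\log(N/K^2)$, up to a factor that tends to $1$ as $K\to\infty$. Divide by $M$, let $N\to\infty$, and then let $K\to\infty$.
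\end{proof}

\section{Conclusion}\label{sec:concl}
The description of the tangent subspace by the GLRR($\bfa^2$) is enough to measure how multiextremal the problem \eqref{eq:wls} is. For unit weights, the stationary points are always finite in number, and a generic series has exactly $\Delta(N,r)$ complex ones. Real data can have as many local minima, up to a factor $e^{O(r)}$. For fixed $r$, white noise of any polynomially small relative level reduces the expected count from order $N^r$ to at most $N^{\lfloor r/2\rfloor}$ times a power of $\log N$.

Three questions are not settled here. We have not found the sharp factors $e^{O(r)}$ in Theorems~\ref{th:worst} and~\ref{th:noise}. Section~\ref{sec:noise} concerns expectations and does not establish concentration. The exact count does not cover non-regular weights, such as the Frobenius weights in the example of Section~\ref{sec:count}.

\appendix
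\section{Remaining proofs}
\subsection{Proof of Lemma~\ref{lem:gram}}\label{sec:gram}
The frame is obtained by a unitary change of coefficients from the vectors $\bfu_{0,m}$, $\bfu_{j,m}$, $\overline{\bfu}_{j,m}$. We may therefore estimate their Gram matrix. The three vectors that belong to one root are orthonormal.

For $j\ge1$ we have $\bfu_{j,m}(n)=N^{-1/2}f_{j,m}(n/N)e^{\iu\omega_jn}$, where $f_{j,m}$ and its first two derivatives are bounded on $[0,1]$ by $C_K$. Consider two vectors with different frequencies $\omega,\omega'\in\{\pm\omega_j\}$. Let $F$ be the product of their functions $f$, and let $z=e^{\iu(\omega-\omega')}$. Two summations by parts give
\[
\frac1N\sum_{n=0}^{N-1}F(n/N)z^n=\frac{F(0)-F(1)z^N}{N(1-z)}+O_K\Big(\frac1{N^2|1-z|^2}\Big).
\]
By the Montgomery--Vaughan inequality \cite{MV}, the matrix with off-diagonal entries $1/\sin((\omega-\omega')/2)$ and zero diagonal has norm at most $2\pi/h$. For each of the nine pairs of indices $m$, the main term is a sum of two copies of this matrix, multiplied on both sides by bounded diagonal matrices and divided by $N$. Its norm is thus $O_K(1/(Nh))$. The remainders have absolute row and column sums $O_K((Nh)^{-2})$.

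For the real root, the sequence $\psi_{0,m}(n)e^{\tau_0n}$ has at most three intervals of monotonicity. Its variation is therefore at most $6\|\bfu_{0,m}\|_\infty\le6$. The partial sums of $(\pm e^{\iu\omega_j})^n$ are bounded by $2/\sin\omega_j$. One summation by parts bounds the inner products of $\bfu_{0,m}$ with the vectors of the $j$-th pair by $C_KN^{-1/2}/\sin\omega_j$. The Frobenius norm of these entries gives the second term of the lemma. \qed

\subsection{Proof of Theorem~\ref{th:signal}}\label{sec:signal}
In this proof the constants depend on $r$.

\emph{Part 1.} We cover the parameter set by boxes on which the stationarity equations are close to polynomial equations of logarithmic degree.

Cover $[-1,1]$ by $O(\log N)$ intervals and the unit disk by $O(N)$ squares, each with a center $\mu$, $|\mu|\le1$, and half-side $\delta(\mu)/10$. This is possible because $\delta$ is $1$-Lipschitz and the integrals of $\delta^{-1}$ and $\delta^{-2}$ over these two sets have the stated orders. Taking products for all $p$, $l$ and all forms, we obtain $O(N^k(\log N)^{l_0})$ boxes. It suffices to show that $\int\rho\le C\log^rR$ over each box, where $R=N+\|\tsS_0\|$.

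Rescale a box to $[-1,1]^r$. Split the quadratic factors into linear ones, with parameters $\re\mu\pm\iu\im\mu$, and let the coordinates of $\theta$ be complex. On the polydisk of radius $2$, all $r$ parameters of the linear factors have modulus at most $1+1/N$.

Let $\bfQ=\bfQ(\bfa^m)$, $m=1,2$. We claim that its maximal minors are bounded by $N^C$ on this polydisk. Suppose first that all $r$ parameters have modulus $1$. The top square block $\bfQ_1$ of $\bfQ$ is then triangular, with diagonal entries of modulus $1$. The entries of $\bfQ_1^{-1}$ are Taylor coefficients of $g^{-m}$ and are at most $N^{2r}$ in modulus. Up to sign, the maximal minors of $\bfQ\bfQ_1^{-1}$ are minors of its last $mr$ rows, so they are at most $N^C$. Now a maximal minor of $\bfQ$ is a polynomial of degree at most $2N$ in each parameter. By the maximum principle, passing to parameters of modulus at most $1+1/N$ costs a factor of at most $(1+1/N)^{2Nr}$. This proves the claim.

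By the Schur complement formula, $\bfP_m=\mathbf A_m/d_m$, where
\[
d_m=\det(\bfQ^\T\bfQ),\qquad(\mathbf A_m)_{ij}=\det\big([\bfQ:\mathbf e_i]^\T[\bfQ:\mathbf e_j]\big)
\]
and $\mathbf e_i$ are the standard basis vectors. By the Cauchy--Binet formula, these polynomials are bounded by $N^C$ on the polydisk. For real $\theta$ we also have $d_m\ge1$. Indeed, $\bfQ^\T\bfQ$ depends only on $|g|$ on the unit circle. We may therefore replace each factor by its monic form, and then one maximal minor equals $1$.

Thus $\mathbf M=d_1d_2\Proj$ is a polynomial matrix bounded by $N^C$ on the polydisk. By Cauchy's estimates, its Taylor polynomial $\widetilde{\mathbf M}$ of total degree $D$ satisfies
\[
\|\mathbf M-\widetilde{\mathbf M}\|_{C^1([-1,1]^r)}\le N^C(2/3)^D.
\]

Let $\bm\Omega$ be an $r\times N$ standard Gaussian matrix independent of $\tsX$. Put $\bfB=\bm\Omega\mathbf M$ and $\widetilde\bfB=\bm\Omega\widetilde{\mathbf M}$. For each real $\theta$, the following event has probability at least $1/2$: $\|\bm\Omega\|\le CN$, and the restriction of $\bm\Omega$ to the range of $\Proj(\theta)$ has smallest singular value at least $c$. On this event $\rho_\bfB(\theta)=\rho(\theta)$, the smallest singular value of $\bfB(\theta)$ is at least $c$, and $\bfB$ and its first derivatives are bounded by $N^C$.

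Under these bounds, \eqref{eq:rice} is a locally Lipschitz function of $\bfB$ and its first derivatives, with constant $R^C$, because $\E\|\tsX\|^r\le R^C$. For a suitable $D=O(\log R)$, it follows that on the same event $\widetilde\bfB(\theta)$ has full rank and
\[
\rho(\theta)\le\rho_{\widetilde\bfB}(\theta)+1.
\]
For fixed $\bm\Omega$, the system $\widetilde\bfB\tsX=0$ has at most $D^r$ non-degenerate solutions, by B\'ezout's theorem. By the Rice formula, the integral of $\rho_{\widetilde\bfB}$ over the set where $\widetilde\bfB$ has full rank is at most $D^r$. Averaging over $\bm\Omega$ gives $\frac12\int\rho\le D^r+2^r$, as required.

\emph{Part 2.} Here the constants also depend on the $\gamma_i$ and $\nu_i$. Remove from $\mathcal R_K$ the roots for which some $\omega_j$ is within $1/K$ of one of the numbers $|\arg\nu_i|$. This removes a fraction $O(1/K)$ of the frequency domain.

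On the remaining set, the partial sums of $(\nu_ie^{\iu\omega_j})^n$ are $O(K)$. Summation by parts gives $|\tsS_0^\T\bfu_{j,m}|\le C_KN^{-1/2}$ for $j\ge1$. The partial sums of $(\pm\nu_i)^n$ are bounded, since $\nu_i\ne\pm1$. By \eqref{eq:reallimit} and the variation bound of Section~\ref{sec:gram}, $|\tsS_0^\T\bfu_{0,m}|=O(K^{-1/2})$.

So \eqref{eq:product} holds on this set, with an error that vanishes as $N\to\infty$ and then $K\to\infty$. Integrating it as in the proof of Theorem~\ref{th:asymp}, and discarding all other local minima, gives the lower bound. \qed

\end{document}
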